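# A Short Proof of Smoothness for Penalized Additive Regression Models

Claude

*Autonomous unpublished manuscript*

## Intro

The notes [1] show that the components of a penalized additive regression fit are Lipschitz in the penalty parameters. Their proof sets up an auxiliary optimization problem and differentiates its solution implicitly. It then bounds a matrix inverse and the fits along a path of parameters, and applies the mean value theorem.

The proof below uses only the two fits being compared. Once the optimality condition for each component is divided by its own penalty parameter, the penalty terms of the two fits cancel exactly. One application of Cauchy–Schwarz then gives the theorem, with a smaller constant and without differentiability of the penalties.

The additive result assumes nonnegative convex penalties, and a norm $\|\cdot\|_D$ whose covariates include the training covariates. The proof in [1] uses both nonnegativity and this inclusion, although its statement omits them. Section 4 shows that the statement is false if either is dropped.

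**Earlier work.** Feng and Simon [2] use bounds of this kind to study split-sample validation. They also argue by implicit differentiation, with extra conditions for nonsmooth penalties.

The ingredients used here are standard:

- Adding two optimality conditions to obtain stability goes back at least to Lions and Stampacchia [3]. Tseng and Yun [4] use it to compare proximal steps in two metrics.
- Dividing by a single penalty parameter is the starting point of [5, 6], which obtain local, finite-dimensional results from set-valued implicit function theorems.
- Controlling the penalty through the residual, and the residual through the basic inequality, is taken from [1].

The contribution is to combine these steps component by component. No outside result is needed in the proofs.

## Document Outline

1. Section 1 proves the main theorem of [1] and is complete on its own.
2. Section 2 treats the second problem in [1], a single model with several penalties raised to powers greater than one. The same method improves the Hölder bound of [1] to a Lipschitz bound.
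3. Sections 3 and 4 cover nonsmooth penalties and examples. The Appendix contains a scalar inequality used only in Section 2.

Throughout, $T$ is the training set and $D$ is a set of covariates, of sizes $n_T$ and $n_D$. We write $\langle f,g\rangle_T=n_T^{-1}\sum_{x\in T}f(x)g(x)$, and likewise for $D$. Fix $w>0$ and $\Lambda=[\lambda_{min},\lambda_{max}]^J$ with $\lambda_{min}>0$. For $\boldsymbol\lambda^{(1)},\boldsymbol\lambda^{(2)}\in\Lambda$, put

$$\boldsymbol\delta=\boldsymbol\lambda^{(1)}-\boldsymbol\lambda^{(2)}.$$

As in [1], minimizers are assumed to exist. They need not be unique. The reference model $g^*$ may be any member of the model class, such as the projection of the true model.

## 1 Additive Model

Let $\mathcal G_1,\dots,\mathcal G_J$ be convex sets of functions, and let each $P_j:\mathcal G_j\to[0,\infty)$ be convex. The fitted components are

$$\{\hat g_j(\cdot|\boldsymbol\lambda)\}_{j=1}^J\in\arg\min_{g_j\in\mathcal G_j}\ \frac12\Big\|y-\sum_{j=1}^Jg_j\Big\|_T^2+\sum_{j=1}^J\lambda_j\Big(P_j(g_j)+\frac w2\|g_j\|_D^2\Big).$$

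Set

$$C=\frac12\Big\|y-\sum_{j=1}^Jg_j^*\Big\|_T^2+\lambda_{max}\sum_{j=1}^J\Big(P_j(g_j^*)+\frac w2\|g_j^*\|_D^2\Big).$$

**Theorem 1.** If $D$ contains the training covariates, then for all $\boldsymbol\lambda^{(1)},\boldsymbol\lambda^{(2)}\in\Lambda$,

$$\Big(\sum_{j=1}^J\big\|\hat g_j(\cdot|\boldsymbol\lambda^{(2)})-\hat g_j(\cdot|\boldsymbol\lambda^{(1)})\big\|_D^2\Big)^{1/2}\le\sqrt{\frac{n_D}{n_T}}\ \frac{\sqrt{2C}}{w\lambda_{min}^2}\ \|\boldsymbol\delta\|_2 .$$

The theorem in [1] bounds each single component by

$$\|\boldsymbol\delta\|_2\left(\frac1{\lambda_{min}}\sqrt{\frac{n_D}{n_T}}+2\sqrt{\frac w{\lambda_{min}}}\right)\sqrt{2C\Big(1+\frac{J\lambda_{max}}{\lambda_{min}}\Big)}\ \lambda_{min}^{-1}w^{-1}.$$

Deleting the positive terms $2\sqrt{w/\lambda_{min}}$ and $J\lambda_{max}/\lambda_{min}$ leaves the right side of Theorem 1. So Theorem 1 implies that bound.

### Proof

For $i=1,2$, write $\hat g_{i,j}=\hat g_j(\cdot|\boldsymbol\lambda^{(i)})$ and $r_i=y-\sum_j\hat g_{i,j}$. Let $h_j=\hat g_{2,j}-\hat g_{1,j}$.

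**1. Cancel the penalty.**

Fix $j$. In the first fit, replace $\hat g_{1,j}$ by $\hat g_{1,j}+th_j$ with $0<t\le1$. The criterion cannot decrease. By convexity, $P_j$ increases by at most $t\big(P_j(\hat g_{2,j})-P_j(\hat g_{1,j})\big)$. Expand the squares, divide by $t\lambda_j^{(1)}$ and let $t\downarrow0$ to get

$$\frac{\langle r_1,h_j\rangle_T}{\lambda_j^{(1)}}\le P_j(\hat g_{2,j})-P_j(\hat g_{1,j})+w\langle\hat g_{1,j},h_j\rangle_D .$$

Add to this the same inequality with the two fits exchanged, which replaces $h_j$ by $-h_j$. The $P_j$ terms cancel, leaving

$$w\|h_j\|_D^2\le\Big\langle\frac{r_2}{\lambda_j^{(2)}}-\frac{r_1}{\lambda_j^{(1)}},\,h_j\Big\rangle_T .\tag{1}$$

**2. Sum over the components.**

Multiply (1) by $\lambda_j^{(2)}$ and sum over $j$. Since $\sum_jh_j=r_1-r_2$,

$$w\sum_j\lambda_j^{(2)}\|h_j\|_D^2\le-\|r_1-r_2\|_T^2+\sum_j\frac{\delta_j}{\lambda_j^{(1)}}\langle r_1,h_j\rangle_T .\tag{2}$$

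**3. Apply Cauchy–Schwarz.**

The penalties are nonnegative, so comparing the first fit with $g^*$ gives $\|r_1\|_T^2\le2C$. Because $D$ contains the training covariates, $n_T\|h_j\|_T^2\le n_D\|h_j\|_D^2$. With $H^2=\sum_j\|h_j\|_D^2$, inequality (2) therefore gives

$$w\lambda_{min}H^2\le\frac{\sqrt{2C}}{\lambda_{min}}\sqrt{\frac{n_D}{n_T}}\ \|\boldsymbol\delta\|_2\,H ,$$

and the theorem follows. $\blacksquare$

## 2 Multiple penalties for a single model

Let $\mathcal G$ be a convex set of functions, let each $P_j:\mathcal G\to[0,\infty)$ be convex, and let $v_j>1$. Semi-norms, as used in [1], are a special case. The fit is now

$$\hat g(\cdot|\boldsymbol\lambda)\in\arg\min_{g\in\mathcal G}\ \frac12\|y-g\|_T^2+\sum_{j=1}^J\lambda_j\Big(P_j^{v_j}(g)+\frac w2\|g\|_D^2\Big).$$

Set

$$C'=\frac12\|y-g^*\|_T^2+\lambda_{max}\sum_{j=1}^J\Big(P_j^{v_j}(g^*)+\frac w2\|g^*\|_D^2\Big),\qquad \bar v=\max_j\frac{v_j}{v_j-1}.$$

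**Theorem 2.** For any $D$ and all $\boldsymbol\lambda^{(1)},\boldsymbol\lambda^{(2)}\in\Lambda$,

$$\big\|\hat g(\cdot|\boldsymbol\lambda^{(2)})-\hat g(\cdot|\boldsymbol\lambda^{(1)})\big\|_D\le\big(\sqrt{\bar v}+\sqrt2\big)\sqrt{\frac{C'}{wJ\lambda_{min}^3}}\ \|\boldsymbol\delta\|_2 .$$

For small $\boldsymbol\delta$, [1] bounds the square of the left side by $\|\boldsymbol\delta\|_2(w\sqrt J\lambda_{min})^{-1}C_0$, where $C_0$ is a constant. Theorem 2 gives this whenever $\|\boldsymbol\delta\|_2\le1$, with $C_0=(\sqrt{\bar v}+\sqrt2)^2C'/(\sqrt J\lambda_{min}^2)$.

### Proof

Write $\hat g_i=\hat g(\cdot|\boldsymbol\lambda^{(i)})$, $h=\hat g_2-\hat g_1$, $a_j=P_j(\hat g_1)$ and $b_j=P_j(\hat g_2)$.

**1. Add the two optimality conditions.**

For $0<t\le1$, convexity gives $P_j^{v_j}(\hat g_1+th)\le\big(a_j+t(b_j-a_j)\big)^{v_j}$. Compare $\hat g_1$ with $\hat g_1+th$, divide by $t$ and let $t\downarrow0$:

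$$\langle y-\hat g_1,h\rangle_T\le\sum_j\lambda_j^{(1)}\Big(v_ja_j^{v_j-1}(b_j-a_j)+w\langle\hat g_1,h\rangle_D\Big).$$

Adding the same inequality with the fits exchanged yields

$$\|h\|_T^2+w\|h\|_D^2\sum_j\lambda_j^{(2)}\le\sum_jv_j\big(\lambda_j^{(1)}a_j^{v_j-1}-\lambda_j^{(2)}b_j^{v_j-1}\big)(b_j-a_j)+w\langle\hat g_1,h\rangle_D\sum_j\delta_j .\tag{3}$$

**2. Bound the right side.**

Comparing each fit with $g^*$ gives

$$\max(a_j,b_j)^{v_j}\le\frac{C'}{\lambda_{min}},\qquad\|\hat g_1\|_D^2\le\frac{2C'}{wJ\lambda_{min}} .$$

Put $u=\sqrt{wJ\lambda_{min}}\,\|h\|_D$ and $s=\sqrt{C'}\,\|\boldsymbol\delta\|_2/\lambda_{min}$. The left side of (3) is at least $u^2$. By the Lemma in the Appendix, the first sum on the right is at most $\bar vs^2$. By Cauchy–Schwarz, the last term is at most $\sqrt{2/J}\,su$.

Hence $u^2\le\bar vs^2+\sqrt2\,su$. This forces $u\le(\sqrt{\bar v}+\sqrt2)s$, which is the claim. $\blacksquare$

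## 3 Nonsmooth penalties

Section 3 of [1] leaves nonsmooth penalties unresolved. The proofs above never differentiate $P_j$, so they need no change in that case. For example, Theorem 1 applies to the total variation penalty

$$P_j(g_j)=\int\big|g_j^{(k_j)}(x)\big|\,dx$$

on any convex class where it is finite and the minimizers exist. Convex constraints on individual components, such as monotonicity, can be included in $\mathcal G_j$.

## 4 Examples

**Sobolev penalties.** The penalty $P_j(g_j)=\int\big(g_j^{(k_j)}(x)\big)^2dx$ is nonnegative and convex, so Theorem 1 covers the additive Sobolev model of [1].

**The constant in Theorem 1 is sharp.** Take $J=1$, $D=T$ a single point, $y=1$, constant functions, $P_1=0$ and $g^*=0$. Then $C=1/2$ and $\hat g(\cdot|\lambda)=1/(1+w\lambda)$. For $\lambda^{(1)}\ne\lambda^{(2)}$, the ratio of the two sides of Theorem 1 is

$$\frac{w^2\lambda_{min}^2}{(1+w\lambda^{(1)})(1+w\lambda^{(2)})}.$$

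This tends to $1$ as $w\to\infty$ and $\lambda^{(1)},\lambda^{(2)}\to\lambda_{min}$. So the bound cannot be multiplied by any absolute constant below $1$.

**Nonnegativity cannot be dropped.** In the previous example, take $P_1\equiv-1/(2\lambda_{max})$. The fits are unchanged and still depend on $\lambda$. But now $C=0$, so the bound stated in [1] fails.

**The condition on $D$ cannot be dropped.** The outline of [1] allows $D$ to be the validation set alone, while its proof uses $n_T\|h\|_T^2\le n_D\|h\|_D^2$. That inequality is also the only use of the condition in the proof of Theorem 1. Without it, the bound of [1] can fail, even for smooth penalties.

Let $J=2$, $w=1$, $\Lambda=[1/3,1]^2$, $g^*=0$ and $g_j(x)=\theta_jx_j$ with $\theta_j\in\mathbb R$. Let $T$ be the single observation $x=(1,1)$, $y=4$. Let $D$ be the single point $(\varepsilon,\varepsilon)$, where $0<\varepsilon<1$. For both components use the nonnegative, convex, twice continuously differentiable penalty

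$$P(\theta)=\begin{cases}(3+6\theta^2-\theta^4)/8,&|\theta|\le1,\\ |\theta|,&|\theta|>1.\end{cases}$$

The criterion is strictly convex in $\boldsymbol\theta$. For $\theta_1,\theta_2\ge1$, its gradient vanishes exactly when

$$4-\theta_1-\theta_2=\lambda_j(1+\varepsilon^2\theta_j),\qquad j=1,2 .$$

So the minimizer at $\boldsymbol\lambda^{(1)}=\big(\frac1{1+\varepsilon^2},\frac1{1+2\varepsilon^2}\big)$ is $\boldsymbol\theta=(1,2)$. Swapping the two coordinates gives $\boldsymbol\lambda^{(2)}$, with minimizer $\boldsymbol\theta=(2,1)$.

Thus $\|h_j\|_D=\varepsilon$, whereas $\|\boldsymbol\delta\|_2\le\sqrt2\,\varepsilon^2$. Here $C=35/4$ and $n_D=n_T=1$, so the constant in [1] does not depend on $\varepsilon$. The bound fails for small $\varepsilon$.

## 5 Appendix

### Lemma: A scalar inequality for powers

For $a,b\ge0$, $\lambda,\mu>0$ and $v>1$,

$$(\lambda a^{v-1}-\mu b^{v-1})(b-a)\le\frac{(\lambda-\mu)^2\max(a,b)^v}{(v-1)\min(\lambda,\mu)} .$$

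### Proof

Both sides are unchanged when $(\lambda,a)$ and $(\mu,b)$ are exchanged, so assume $a\le b$. We may also assume that the left side is positive. Then $0<a<b$ and $1<(b/a)^{v-1}<\lambda/\mu$.

The first factor on the left is at most $(\lambda-\mu)b^{v-1}$. For the second, $1-1/z\le\log z\le z-1$ gives

$$b-a\le b\log\frac ba\le\frac b{v-1}\log\frac\lambda\mu\le\frac{b(\lambda-\mu)}{(v-1)\mu}.$$

Multiplying the two bounds proves the lemma. $\blacksquare$
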